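\documentclass[a4paper]{amsart}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Categ}{\mathrm{Categ}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Consistency of adaptive conditional particle filters]{A short proof of
consistency for adaptive conditional particle filters with diffuse initial
distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conditional particle filter of Karppinen and Vihola draws its initial
particles by a random walk, whose covariance is tuned on-line. Its strong law
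of large numbers has been derived from a limit theorem based on the Poisson
equation, a uniform ergodicity theorem for particle Gibbs, and Lipschitz
estimates for the proposals. We give a short proof which uses none of these.
We minorise the transition by following one particle, and then show that
applying the current transition to the test function does not change the
ergodic averages in the limit. The only results quoted are Scheff\'e's lemma
and the strong law for bounded martingale differences. The proof covers both
adaptation rules, with ancestor tracing or backward sampling. It also shows
that two of the three original mixing conditions are unnecessary, and that the
stability bounds may be random.
\end{abstract}

\maketitle

\section{Introduction}

In smoothing of hidden Markov models, the conditional particle filter (CPF)
\cite{pmcmc} and its backward sampling version \cite{whiteley} can mix slowly
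when the prior of the first state is much wider than its posterior. Karppinen
and Vihola \cite{kv} address this by generating the first particles near the
current trajectory. Their `fully diffuse initialisation' CPF (FDI-CPF) uses a
random walk for this purpose, and learns its covariance as in adaptive Markov
chain Monte Carlo (MCMC) \cite{haario,andrieu-thoms}. Their main theoretical
result \cite[Theorem 1]{kv} is a strong law of large numbers for the adaptive
algorithm.

The original proof has three components. The first is a general strong law
\cite[Theorem 2]{saksman-vihola}, obtained by the Poisson equation technique
of \cite{andrieu-moulines}, and applied to a chain augmented with the
variables that drive the adaptation. The second is a minorisation of the CPF
\cite[Corollary 12]{alv}, which comes from the analysis of a doubly
conditional particle filter. The third is a sequence of Lipschitz bounds,
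ending with an estimate from \cite{vihola-asm}.

There are more accessible substitutes for the first two components. The
simplest route that we know in the literature would use the self-contained
strong law of Laitinen and Vihola \cite[Theorem 9]{laitinen-vihola}, which
needs no augmentation, and the minorisation of Lindsten, Douc and Moulines
\cite[Theorem 1]{ldm}. This route still involves solving the Poisson equation,
bounding the solutions and their dependence on the parameter, making the
minorisation uniform in an auxiliary state, and transferring it to backward
sampling.

We aim here for a direct proof, which is possible because the theorem asks for
no rate. Any positive minorisation constant is then sufficient, so we may
discard all particles but one. Continuity is sufficient in place of Lipschitz
continuity. Most importantly, we may treat the powers of the transition one at
a time. Each power is bounded by one for every value of the parameter, so
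there is no series to sum and nothing to localise.

Our approach borrows from several earlier works. Comparing the averages of
successive powers by martingales is Breiman's argument \cite{breiman} for
homogeneous Markov chains. We observe that adaptation adds only one vanishing
term to it. Comparisons over a fixed number of steps also underlie the weak
law of \cite{roberts-rosenthal}. Minorisation by induction in time appears in
\cite{ldm}, and in a crude form, for potentials bounded above and below, in
\cite[Proposition 4.10]{dkp}; see also \cite{cdj} for backward sampling. The
cancellation that we use for backward sampling is the one behind the
unbiasedness of the backward particle measures of \cite{dds}.

Section \ref{sec:model} recalls the model and the FDI-CPF. Section
\ref{sec:adapt} describes the adaptation and states the theorem, and Section
\ref{sec:discussion} discusses the scope of the method. The proof is in
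Appendix \ref{app:proof}. For completeness, Appendix \ref{app:invariance}
verifies the standard fact that the non-adaptive algorithm preserves its
target.

\section{The model and the conditional particle filter}
\label{sec:model}

Let $\X=\R^d$, and let $M_1:\X\to[0,\infty)$ be an unnormalised density which
vanishes outside a set $D\subset\X$. The main example is $M_1(x)=1(x\in D)$.
Given Markov transitions $M_2,\ldots,M_T$ on $\X$ and potentials
$G_k:\X^k\to[0,\infty)$, denote
$L_k(x_{1:k-1},\ud x_k)=M_k(x_{k-1},\ud x_k)G_k(x_{1:k})$ and
\[
  \gamma_1(\ud x_1)=M_1(x_1)G_1(x_1)\ud x_1,\qquad
  \gamma_k=\gamma_{k-1}\otimes L_k,
\]
where $(\nu\otimes L_k)(\ud x_{1:k})=\nu(\ud x_{1:k-1})L_k(x_{1:k-1},\ud x_k)$.
The target is $\pi=\gamma_T/Z$, where $Z=\gamma_T(\X^T)\in(0,\infty)$.

For a positive definite matrix $C$, let $q_C$ be the centred Gaussian density
with covariance $C$, or the centred $t$-density with shape $C$ and fixed
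degrees of freedom. We only use that $q_C(u)$ is positive, even in $u$ and
continuous in $(C,u)$. The Metropolis transition $Q_C(x,\uarg)$ draws an
increment $U\sim q_C$, moves to $x+U$ with probability
$\min\{1,M_1(x+U)/M_1(x)\}$, and otherwise stays at $x$. It is reversible with
respect to $M_1$, and does not leave $\{M_1>0\}\subset D$.

Algorithm \ref{alg:cpf} is the FDI-CPF \cite[Algorithms 1--4]{kv} with
$N\ge2$ particles. The output is selected by ancestor tracing (AT) or by
backward sampling (BS). As in \cite{kv}, the latter requires that
$G_k(x_{1:k})=G_k(x_{k-1},x_k)$ and $M_k(x,\ud y)=M_k(x,y)\ud y$ for some
$\sigma$-finite measure `$\ud y$', and we then write
$L_k(x,y)=M_k(x,y)G_k(x,y)$.

\begin{algorithm}
\caption{$\text{FDI-CPF}(\dot{x}_{1:T};C)$}
\label{alg:cpf}
\begin{algorithmic}[1]
\State \label{line:init} Draw $X_0\sim Q_C(\dot{x}_1,\uarg)$, and then
  $X_1^{(i)}\sim Q_C(X_0,\uarg)$ independently for $i\in\{2{:}N\}$.
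\State Set $X_1^{(1)}=\dot{x}_1$ and $\mathbf{X}_1^{(1:N)}=X_1^{(1:N)}$.
\For{$k=1,\ldots,T$}
  \State \label{line:weights} Set $w_k^{(i)}=G_k(\mathbf{X}_k^{(i)})$ and
    $W_k^{(i)}=w_k^{(i)}/\sum_{\ell=1}^N w_k^{(\ell)}$ for $i\in\{1{:}N\}$.
  \If{$k<T$}
    \State Draw $A_k^{(i)}\sim\Categ(W_k^{(1:N)})$ and
      $X_{k+1}^{(i)}\sim M_{k+1}(X_k^{(A_k^{(i)})},\uarg)$ independently for
      $i\in\{2{:}N\}$.
    \State Set $A_k^{(1)}=1$, $X_{k+1}^{(1)}=\dot{x}_{k+1}$ and
      $\mathbf{X}_{k+1}^{(i)}=(\mathbf{X}_k^{(A_k^{(i)})},X_{k+1}^{(i)})$ for
      $i\in\{1{:}N\}$.
  \EndIf
\EndFor
\State Set $V_T^{(1:N)}=W_T^{(1:N)}$ and draw $B_T\sim\Categ(V_T^{(1:N)})$.
\For{$k=T-1,\ldots,1$}
  \State \label{line:back} Set $V_k^{(i)}=1(i=A_k^{(B_{k+1})})$ with AT, or
    $V_k^{(i)}\propto W_k^{(i)}L_{k+1}(X_k^{(i)},X_{k+1}^{(B_{k+1})})$ with BS.
  \State Draw $B_k\sim\Categ(V_k^{(1:N)})$.
\EndFor
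\State \textbf{output} $(X_1^{(B_1)},\ldots,X_T^{(B_T)})$.
\end{algorithmic}
\end{algorithm}

Here, $\Categ(p^{(1:N)})$ gives the index $i$ probability $p^{(i)}$. If the
normalising sum vanishes, we take $W_k^{(i)}=1/N$ on Line \ref{line:weights}
and $V_k^{(i)}=W_k^{(i)}$ on Line \ref{line:back}. These conventions only
serve to define the algorithm for every reference path in
$\Y=\{x_{1:T}\in\X^T:M_1(x_1)>0\}$.

We denote by $P_C$ the Markov transition on $\Y$ from the reference
$\dot{x}_{1:T}$ to the output. It is a particle Gibbs update, and so
\begin{equation}
  \label{eq:invariance}
  \pi P_C=\pi.
\end{equation}
This well-known property \cite{pmcmc,whiteley,chopin-singh} is also the
starting point in \cite{kv}. A proof is included in Appendix
\ref{app:invariance}.

\section{Adaptive proposals and their consistency}
\label{sec:adapt}

The adaptive FDI-CPF \cite[Algorithms 5--7]{kv} starts from a path
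$\dot{x}_{1:T}^{(0)}\in\Y$ and parameters $(\mu_0,\Sigma_0,\delta_0)$.
Iteration $j\ge1$ runs Algorithm \ref{alg:cpf} with the reference
$\dot{x}_{1:T}^{(j-1)}$ and the matrix $C_{j-1}=e^{\delta_{j-1}}\Sigma_{j-1}$,
and calls the output $\dot{x}_{1:T}^{(j)}$. The first particles of this run
are then used to update
\begin{equation}
  \label{eq:adapt}
  \begin{aligned}
  \mu_j&=(1-\eta_j)\mu_{j-1}+\eta_j\sum_{i=1}^N v^{(i)}X_1^{(i)},\\
  \Sigma_j&=(1-\eta_j)\Sigma_{j-1}+\eta_j\sum_{i=1}^N v^{(i)}
    (X_1^{(i)}-\mu_{j-1})(X_1^{(i)}-\mu_{j-1})^{\mathrm{T}},
  \end{aligned}
\end{equation}
where $\eta_j\ge0$ is a step size and $v^{(1:N)}$ is a probability vector.
There are two rules:
\begin{enumerate}[(i)]
\item Adaptive Metropolis (AM): $v^{(i)}=1(i=B_1)$, and $\delta_j=\delta_0$ is
  constant.
\item Adaptive scaling within AM (ASWAM): $v^{(i)}=V_1^{(i)}$ and
  $\delta_j=\delta_{j-1}+\eta_j(1-v^{(1)}-\alpha_*)$, where $\alpha_*$ is a
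  target acceptance rate.
\end{enumerate}
The choice of the probability vector plays no role in the proof. For the
algorithm to be defined, each $\Sigma_j$ must be positive definite. This is
automatic if $\Sigma_0$ is positive definite and all $\eta_j<1$.

\begin{theorem}
\label{thm:slln}
Let $D$ be compact, let $M_1$ and $G_1,\ldots,G_T$ be bounded, and let
$\eta_j\to0$. Consider the AM or the ASWAM rule, with AT or BS. For every
bounded measurable $f:\X^T\to\R$,
\[
  \frac1n\sum_{j=1}^n f(\dot{x}_{1:T}^{(j)})\xrightarrow{n\to\infty}\pi(f)
\]
almost surely on the event
$\mathcal{S}=\{\inf_j\lambda_{\min}(\Sigma_j)>0,\ \sup_j|\delta_j|<\infty\}$,
where $\lambda_{\min}$ is the smallest eigenvalue.
\end{theorem}

We prove Theorem \ref{thm:slln} in Appendix \ref{app:proof}, and end this
section by checking that it contains \cite[Theorem 1]{kv}.
\begin{enumerate}[(i)]
\item The stability condition of \cite{kv} is that
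  $\lambda_{\min}(\Sigma_j)\ge\epsilon$, and with the ASWAM also
  $\delta_j\in[\epsilon,\epsilon^{-1}]$, for a constant $\epsilon>0$. It
  implies that $\mathcal{S}$ has probability one. Enforcing it by rejecting
  updates, as suggested in \cite{kv}, replaces some $\eta_j$ by zero. Our
  proof covers this too, because it uses the updates only pathwise.
\item The mixing condition \cite[Assumption 2]{kv} has three parts: a
  minorisation $Q_C(x,\uarg)\ge\epsilon\nu_C$ by a probability measure,
  boundedness of the potentials, and a lower bound for certain normalising
  constants. With $M_1(x)=1(x\in D)$, we need only the second part.
\item If $M_1$ is a general density on $D$, its boundedness follows from the
  first part. Otherwise, take distinct $x_n$ with $M_1(x_n)\to\infty$. Then
  \[
    \epsilon\nu_C(\X\setminus\{x_n\})\le Q_C(x_n,\X\setminus\{x_n\})
    \le \sup_u q_C(u)\int_D\min\Big\{1,\frac{M_1(y)}{M_1(x_n)}\Big\}\ud y\to0,
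  \]
  so $\nu_C(\{x_n\})\to1$, which is impossible.
\end{enumerate}

\section{Discussion}
\label{sec:discussion}

We derived the consistency of the adaptive FDI-CPF from two identities. The
first, \eqref{eq:one-particle}, concerns a single particle, and gives the
minorisation for AT and BS together. It needs no bounds on the transition
densities, and no lower bounds on the potentials. The second,
\eqref{eq:split}, replaces the Poisson equation and its perturbation theory.
The martingale differences in it are bounded whether or not the adaptation is
stable, which is why the bounds in $\mathcal{S}$ may be random.

The argument is only qualitative. Our minorisation constant is proportional to
$N^{-T}$, whereas those of \cite{alv,ldm} tend to one as $N$ grows. The
Poisson equation also yields central limit theorems under further conditions
\cite{laitinen-vihola}, which our argument does not. We need no rate for the
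step sizes, unlike \cite[Theorem 2]{saksman-vihola}, which requires
$\sum_j\eta_j/j<\infty$; this relaxation is already available from
\cite[Theorem 9]{laitinen-vihola}. Like \cite{kv}, we do not address whether
the unconstrained adaptation is stable.

\appendix

\section{Proof of Theorem \ref{thm:slln}}
\label{app:proof}

We use two textbook facts \cite{williams}. By Scheff\'e's lemma, probability
densities which converge pointwise to a probability density converge in $L^1$.
By the martingale strong law, the averages of uniformly bounded martingale
differences tend to zero almost surely.

We write $\|\uarg\|$ for the supremum norm of functions on $\Y$, and for the
associated operator norm. Multiplying $M_1$ or $G_k$ by a positive constant
changes neither $\pi$ nor the algorithm, so we assume that $M_1\le1$ and
$G_k\le1$.

\begin{lemma}
\label{lem:continuity}
The map $C\mapsto P_C$ is continuous in the operator norm.
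\end{lemma}

\begin{proof}
Algorithm \ref{alg:cpf} depends on $C$ only through the $N$ independent
increments on Line \ref{line:init}, whose joint density is $q_C^{\otimes N}$.
Conditioning on them gives
$\|P_C-P_{C'}\|\le\int|q_C^{\otimes N}-q_{C'}^{\otimes N}|$, which tends to
zero as $C'\to C$ by Scheff\'e's lemma.
\end{proof}

\begin{definition}
In Algorithm \ref{alg:cpf}, let $\mathcal{G}_k$ be the $\sigma$-algebra
generated by $X_0$, $X_{1:k}^{(1:N)}$ and $A_{1:k-1}^{(1:N)}$.
\begin{enumerate}[(i)]
\item $K_k^{(i)}$ is the law of $(X_1^{(B_1)},\ldots,X_k^{(B_k)})$ given
  $\mathcal{G}_k$, when the backward loop is started from $B_k=i$.
\item $\rho_k=\sum_{i=1}^N W_k^{(i)}K_k^{(i)}$. In particular,
  $P_C(\dot{x}_{1:T},\uarg)=\E[\rho_T]$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:minorisation}
For every compact set $\mathcal{C}$ of positive definite matrices, there
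exists $\varepsilon>0$ such that $P_C(x,\uarg)\ge\varepsilon\pi$ for all
$C\in\mathcal{C}$ and $x\in\Y$.
\end{lemma}

\begin{proof}
We first check that, for $1\le k<T$,
\begin{equation}
  \label{eq:one-particle}
  \E\big[w_{k+1}^{(2)}K_{k+1}^{(2)}\bigm|\mathcal{G}_k\big]=\rho_k\otimes L_{k+1}.
\end{equation}
With AT, this holds because $K_{k+1}^{(2)}$ is the point mass at
$\mathbf{X}_{k+1}^{(2)}$, which has conditional law $\rho_k\otimes M_{k+1}$.
With BS, the paths under $K_k^{(a)}$ end at $X_k^{(a)}$, so Line
\ref{line:back} gives, for bounded measurable $\varphi$,
\begin{equation}
  \label{eq:backward}
  K_{k+1}^{(i)}(\varphi)=\frac{H_\varphi(X_{k+1}^{(i)})}{H_1(X_{k+1}^{(i)})},
  \qquad\text{where}\qquad
  H_\varphi(y)=\int\rho_k(\ud x_{1:k})L_{k+1}(x_k,y)\varphi(x_{1:k},y),
\end{equation}
whenever the denominator is positive. Summing over the ancestor $A_k^{(2)}$
shows that the conditional law of $X_{k+1}^{(2)}$, weighted by
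$w_{k+1}^{(2)}$, has density $\sum_aW_k^{(a)}L_{k+1}(X_k^{(a)},y)=H_1(y)$.
The denominator therefore cancels, and $H_\varphi=0$ where $H_1=0$. We are
left with $\int H_\varphi(y)\ud y=(\rho_k\otimes L_{k+1})(\varphi)$, which is
\eqref{eq:one-particle}.

Let $\kappa=\min\{q_C(y-x):C\in\mathcal{C},\ x,y\in D\}>0$. Because $M_1\le1$,
a proposal $y$ is accepted with probability at least $M_1(y)$, so
$Q_C(X_0,\ud y)\ge\kappa M_1(y)\ud y$. Because $G_k\le1$, the weights sum to
at most $N$, so $\rho_k\ge w_k^{(2)}K_k^{(2)}/N$. Together with
\eqref{eq:one-particle}, these give
\[
  \E[\rho_1]\ge\frac{\kappa}{N}\gamma_1
  \qquad\text{and}\qquad
  \E[\rho_{k+1}]\ge\frac1N\E[\rho_k]\otimes L_{k+1}.
\]
Hence $\E[\rho_T]\ge\kappa N^{-T}\gamma_T$, and we may take
$\varepsilon=\kappa ZN^{-T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slln}]
Once $\eta_j\le1$, the updates \eqref{eq:adapt} are convex combinations. The
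first particles lie in $D$, so $(\mu_j)$ is bounded, and then so is
$(\Sigma_j)$. The increments of $\Sigma_j$ and $\delta_j$ are therefore
$O(\eta_j)$. Consequently, for each outcome in $\mathcal{S}$, the $C_j$ stay
in a compact set $\mathcal{C}$ of positive definite matrices, which may depend
on the outcome, and $C_j-C_{j-1}\to0$.

We may assume that $\pi(f)=0$ and $\|f\|\le1$. Denote
$Y_j=\dot{x}_{1:T}^{(j)}$ and $P_j=P_{C_j}$, and for $m\ge0$ let
\[
  I_n^{(m)}=\frac1n\sum_{j=1}^nP_j^mf(Y_j).
\]
We must show that $I_n^{(0)}\to0$. For fixed $m$, write
\begin{equation}
  \label{eq:split}
  P_j^mf(Y_j)-P_{j-1}^{m+1}f(Y_{j-1})
  =\big[P_{j-1}^mf(Y_j)-P_{j-1}^{m+1}f(Y_{j-1})\big]
  +(P_j^m-P_{j-1}^m)f(Y_j).
\end{equation}
Given all variables of the first $j-1$ iterations, $Y_j$ has law
$P_{j-1}(Y_{j-1},\uarg)$. The terms in brackets are thus martingale
differences bounded by two, and their averages tend to zero almost surely. The
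last term tends to zero on $\mathcal{S}$, because $C\mapsto P_C^m$ is
continuous by Lemma \ref{lem:continuity}, and hence uniformly continuous on
$\mathcal{C}$. The average of the left side over $j=1,\ldots,n$ is within
$2/n$ of $I_n^{(m)}-I_n^{(m+1)}$. Therefore, almost surely on $\mathcal{S}$,
\begin{equation}
  \label{eq:same-limit}
  I_n^{(m)}-I_n^{(m+1)}\xrightarrow{n\to\infty}0\qquad\text{for all }m\ge0.
\end{equation}

Fix such an outcome, and take $\varepsilon$ from Lemma \ref{lem:minorisation}.
If $g$ is bounded and $\pi(g)=0$, then $\pi(P_jg)=0$ by \eqref{eq:invariance},
and $\|P_jg\|=\|(P_j-\varepsilon\pi)g\|\le(1-\varepsilon)\|g\|$. Thus
$\|P_j^mf\|\le(1-\varepsilon)^m$ for all $j$, and \eqref{eq:same-limit} yields
\[
  \limsup_{n\to\infty}|I_n^{(0)}|=\limsup_{n\to\infty}|I_n^{(m)}|
  \le(1-\varepsilon)^m.
\]
Letting $m\to\infty$ completes the proof.
\end{proof}

\section{Details of the invariance}
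\label{app:invariance}

We verify \eqref{eq:invariance} in the notation of Appendix \ref{app:proof}.
The argument is the usual symmetry between the reference and the other
particles \cite{pmcmc,dkp}, arranged as an induction; see \cite{finke} for
general resampling schemes. Let $\pi_k=\gamma_k/\gamma_k(\X^k)$, which is well
defined because $Z\le\gamma_k(\X^k)\le\int M_1(x)\ud x<\infty$. The measures
$K_k^{(i)}$ and $\rho_k$ involve the reference only through $\dot{x}_{1:k}$.
The second claim below, with $k=T$, is \eqref{eq:invariance}.

\begin{lemma}
If $\dot{x}_{1:k}\sim\pi_k$, then $\E[K_k^{(1)}\mid\rho_k]=\rho_k$ and
$\E[\rho_k]=\pi_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Let $\E^\circ$ denote expectation when the reference
is drawn instead from $\pi_{k-1}\otimes M_k$, or from the normalised $M_1$ if
$k=1$. Since $w_k^{(1)}=G_k(\dot{x}_{1:k})$, we have
$\E[\uarg]=\E^\circ[w_k^{(1)}\uarg]/\E^\circ[w_k^{(1)}]$. We claim that, under
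$\E^\circ$,
\begin{equation}
  \label{eq:exchangeable}
  \text{the pairs $(w_k^{(i)},K_k^{(i)})$ are exchangeable, and }
  \E^\circ[w_k^{(1)}K_k^{(1)}]\propto\pi_k.
\end{equation}

For $k=1$, the reversibility of $Q_C$ makes $X_1^{(1:N)}$ independent and
identically distributed (i.i.d.) given $X_0$, and the second statement is
immediate.

For $k>1$, define the parent of particle $i$ as the path
$\mathbf{X}_{k-1}^{(A_{k-1}^{(i)})}$ with AT, and as the last state of this
path with BS. Correspondingly, let $\bar\rho$ be $\rho_{k-1}$ or its last
marginal. Given $\mathcal{G}_{k-1}$, the parents of particles $2,\ldots,N$ are
i.i.d.\ from $\bar\rho$. The parent of particle $1$ is
$\mathcal{G}_{k-1}$-measurable, and the point mass at it is $K_{k-1}^{(1)}$ or
its last marginal. By the induction hypothesis, its law given $\rho_{k-1}$ is
also $\bar\rho$. All $N$ parents are therefore i.i.d.\ given $\rho_{k-1}$.
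Each is extended independently by $M_k$, and $(w_k^{(i)},K_k^{(i)})$ is a
fixed function of $\rho_{k-1}$, the parent and $X_k^{(i)}$. With BS, this
follows from \eqref{eq:backward} and the convention for Line \ref{line:back}.
The pairs are thus exchangeable. By \eqref{eq:one-particle} and the induction
hypothesis,
$\E^\circ[w_k^{(1)}K_k^{(1)}]=\E^\circ[w_k^{(2)}K_k^{(2)}]
=\pi_{k-1}\otimes L_k\propto\pi_k$, which proves \eqref{eq:exchangeable}.

Finally, $\rho_k$ is a symmetric function of the pairs, and
$\sum_iw_k^{(i)}K_k^{(i)}=\big(\sum_iw_k^{(i)}\big)\rho_k$. Multiply this by
$h(\rho_k)$, with $h$ bounded and measurable, and take expectations.
Exchangeability gives
\[
  \E^\circ\big[w_k^{(1)}K_k^{(1)}h(\rho_k)\big]
  =\E^\circ\big[w_k^{(1)}\rho_k\,h(\rho_k)\big].
\]
This is the first claim of the lemma. The second follows by taking $h\equiv1$
and using \eqref{eq:exchangeable}.
\end{proof}

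\end{document}
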